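\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\renewcommand{\phi}{\varphi}
\renewcommand{\L}{\mathsf{L}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Sfive}{\mathsf{S5}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Uniform interpolation forces nested models\\ in canonical edge-stable modal logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

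\begin{document}
\maketitle

\begin{abstract}
Proofs of uniform interpolation via nested sequents and hypersequents depend on models shaped like trees or clusters. We show that, for a large class of logics, a common generalization of these shapes is necessary. Let $\L$ be a canonical modal logic with finitely many modalities that is edge-stable, i.e., determined by descriptive frames that omit some half-graph. Every canonical extension of multi-agent $\mathsf{K45}$ or $\Sfive$ is of this kind. If $\L$ has uniform interpolation, then it is determined by rooted frames in which the ball of each radius is built from a bounded chain of equivalence relations. Hence satisfiability in $\L$ at each fixed modal depth is in NP, with no effectiveness assumption on~$\L$, and each pretransitive fragment of $\L$ is locally tabular. In particular, a pretransitive canonical edge-stable logic has uniform interpolation if and only if it is locally tabular and has Craig interpolation, and there are only countably many such logics. No converse modalities are assumed.
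\end{abstract}

\section{Introduction}

Uniform interpolation allows a logic to eliminate propositional quantifiers. Many methods are available for proving that a given modal logic has this property. Much less is known about what the property says about a logic. The goal of this paper is to show that it can dictate the shape of the logic's models.

A logic $\L$ has the Craig interpolation property (CIP) if every provable implication $\phi\to\psi$ factors through a formula in the variables shared by $\phi$ and~$\psi$. It has the uniform interpolation property (UIP) if this formula can be chosen knowing only $\phi$ and the shared variables. Following Pitts's theorem for intuitionistic logic~\cite{Pitts}, the UIP was proved for $\K$ and $\T$~\cite{Ghilardi,Visser,Bilkova}, for symmetric and Euclidean logics~\cite{Kurahashi,GJK23}, for multi-agent epistemic logics~\cite{FLD}, and for basic tense logic~\cite{Sano}. The proof-theoretic methods are surveyed in~\cite{GJK26}.

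Our starting point is the method of van der Giessen, Jalali, and Kuznets~\cite{GJK21}. They compute interpolants from nested sequents for $\K$, $\D$, and $\T$, and from hypersequents for~$\Sfive$. Correctness is proved by duplicating parts of a tree or a cluster and changing the valuation on the copies. For $\Sfive$ they also need a reduction of modal depth. They recall that the UIP for $\Sfive$ already follows from the CIP and local tabularity, and they leave the extension of their method to further logics as future work. This raises two questions. Can a logic have the UIP without having models that resemble trees and clusters? And when a logic has a master modality, as $\Sfive$ does, can it have the UIP without being locally tabular?

For the second question the answer is yes in general, as $\mathsf{GL}$ and $\mathsf{Grz}$ show~\cite{Visser}. We prove that both answers are no for logics that are canonical and \emph{edge-stable}. The latter condition says that the logic has enough models in which no accessibility relation encodes a long linear order (Def.~\ref{def:stable}). It holds for all logics of the modal cube other than $\mathsf{K4}$, $\mathsf{D4}$, and $\mathsf{S4}$. It also holds for all extensions of multi-agent $\mathsf{K45}$, whatever their interaction axioms, and for all logics of bounded branching. For a canonical edge-stable logic $\L$ with finitely many modalities and the UIP, we prove the following.
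\begin{enumerate}[(1)]
\item $\L$ is determined by rooted frames in which the ball of radius $n$ around the root is built from $r(n)$ nested equivalence relations (Theorem~\ref{thm:main}).
\item For each $n$, satisfiability in $\L$ of formulas of modal depth at most $n$ is in NP, and there are only countably many possibilities for this fragment of $\L$ (Theorem~\ref{thm:cons}).
\item Every pretransitive fragment of $\L$ is locally tabular. If $\L$ itself is pretransitive, then it is in coNP and is one of countably many logics (Theorem~\ref{thm:cons} and Cor.~\ref{cor:pre}).
\end{enumerate}
The NP bound in (2) was proved by Halpern~\cite{Halpern} for several standard logics. Here it follows from interpolation, and it applies even to logics that are not recursively axiomatizable.

The closest earlier work is that of Kowalski and Metcalfe~\cite{KM19,KM18}. They give a general criterion for the failure of uniform deductive interpolation, based on monotone terms whose iterations do not stabilize. The counterexamples for $\mathsf{S4}$ and $\mathsf{K4}$~\cite{GZ95,Bilkova} rest on a similar phenomenon. We use a local version of this argument in Lemma~\ref{lem:distance}. It does not suffice for~(1), because iterations do stabilize in the logic of the difference operator, whose models are not nested. Most of our work goes into excluding such models. Our results also supply necessary conditions for use in universal proof theory, where failure of the UIP rules out natural classes of terminating calculi~\cite{Iemhoff,ATJ}.

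Several ideas come from elsewhere. Our generic frames are a local version of the duals of existentially closed algebras, whose connection with the UIP is due to Ghilardi and Zawadowski~\cite{GZ02}. Nested frames are a negation-free variant of graphs of bounded shrub-depth~\cite{GHNOO}, which M\"ahlmann characterized by forbidden patterns~\cite{Mahlmann}. Our decomposition adapts the splitter strategy of~\cite{GKS} to frames without the semi-ladders of~\cite{FPST}. The analysis of indiscernibles is in the spirit of Baldwin and Shelah~\cite{BS}. Better-quasi-orders were used for a purpose similar to ours by Bezhanishvili and Hodkinson~\cite{BH}.

Section~\ref{sec:prelim} contains the definitions. In Sect.~\ref{sec:generic} we introduce generic frames and study walks in them. In Sect.~\ref{sec:comatch} we exclude the pattern behind the difference operator. The main theorem is proved in Sect.~\ref{sec:nested} and its consequences in Sect.~\ref{sec:cons}. Section~\ref{sec:concl} discusses what remains open.

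\section{Preliminaries}\label{sec:prelim}

Fix a finite set $\Sigma$ of modalities. Formulas are built from countably many variables using Boolean connectives and $\Diamond_a$ for $a\in\Sigma$, with $\Box_a=\neg\Diamond_a\neg$. We write $\Box^{\le n}\phi$ for the conjunction of all $\Box_{a_1}\cdots\Box_{a_k}\phi$ with $0\le k\le n$. All logics are normal. A logic is \emph{canonical} if it is valid in its canonical frame, and \emph{locally tabular} if it has finitely many nonequivalent formulas over each finite set of variables. See~\cite{BRV} for other standard notions.

For a frame $\calF=(W,(R_a)_{a\in\Sigma})$ with root $\rho$, the \emph{ball} $B_n$ is the subframe induced on the points reachable from $\rho$ in at most $n$ steps. We write $\calF,\rho\models\phi(\bar X)$ if $\phi(\bar p)$ is true at $\rho$ when the variables $\bar p$ are interpreted by the sets~$\bar X$.

For $\Delta\subseteq\Sigma$, the \emph{$\Delta$-fragment} of $\L$ consists of its theorems that use only modalities from~$\Delta$. The fragment is \emph{pretransitive} if it contains $\Box^{\le n}p\to\Box^{\le n+1}p$ for some $n$, with boxes taken from~$\Delta$. Then $\Box^{\le n}$ is its master modality.

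\begin{definition}[Uniform interpolation]
A logic $\L$ has the \emph{UIP} if for each formula $\phi(\bar p,\bar q)$ there is a formula $\theta_\phi(\bar p)$ such that $\vdash_\L\phi\to\theta_\phi$, and $\vdash_\L\phi\to\chi$ implies $\vdash_\L\theta_\phi\to\chi$ for every $\chi$ containing none of~$\bar q$.
\end{definition}

\begin{definition}[Patterns]
Pairs of points $(x_1,y_1),\dots,(x_k,y_k)$ form, for a relation $R_a$,
\begin{itemize}
\item a \emph{half-graph} of order $k$ if $x_iR_ay_j\Leftrightarrow i\le j$;
\item a \emph{co-matching} of order $k$ if $x_iR_ay_j\Leftrightarrow i\ne j$;
\item a \emph{semi-ladder} of order $k$ if $x_iR_ay_j$ holds for all $i<j$ and fails for all $i=j$.
\end{itemize}
A frame \emph{contains} a pattern if one of its relations does.
\end{definition}

By Ramsey's theorem, a large semi-ladder yields a large half-graph or a large co-matching.

Recall that a \emph{descriptive $\L$-frame} is the dual of an $\L$-algebra. It is compact, its admissible sets are the clopen ones, and if $xR_ay$ fails then $x\notin\Diamond_aY$ for some clopen $Y\ni y$. Finite $\L$-frames and the canonical frame are examples.

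\begin{definition}[Edge-stability]\label{def:stable}
A logic $\L$ is \emph{edge-stable} if there is an $h\ge2$ such that every $\L$-consistent formula is satisfiable in a descriptive $\L$-frame containing no half-graph of order~$h$.
\end{definition}

\begin{example}
In a transitive Euclidean relation, points with a common successor have the same successors. So every extension of multi-agent $\mathsf{K45}$, and in particular of multi-agent $\Sfive$, is edge-stable with $h=2$, as its canonical frame shows. A logic with branching at most $k$ is edge-stable with $h=k+1$. Logics determined by finite trees, possibly with loops or converse edges added, are edge-stable with $h=4$, since two distinct points have at most two common successors. A rooted $\mathsf{K5}$-frame has at most two different successor sets. These observations cover the modal cube apart from $\mathsf{K4}$, $\mathsf{D4}$, and $\mathsf{S4}$.
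\end{example}

\begin{definition}[Nested frames]
A frame is \emph{$r$-nested} if there are equivalence relations $E_1\supseteq\dots\supseteq E_r$ and sets of points $U_{a,i}$, $V_{a,i}$ such that, for all $a\in\Sigma$,
\[
R_a=\bigcup_{i=1}^r\bigl(E_i\cap(U_{a,i}\times V_{a,i})\bigr).
\]
\end{definition}

\begin{example}
A cluster is $1$-nested. An intransitive tree of depth $n\geq1$ is $n$-nested: let $U_i$ and $V_i$ be the points of depth $i-1$ and $i$, and let $E_i$ relate two points if they are equal or lie in the subtree of the same point of depth $i-1$. In general, each $\Diamond_aX$ in a nested frame is a union of sets $U_{a,i}\cap\langle E_i\rangle(V_{a,i}\cap X)$, where the $\langle E_i\rangle$ form a chain of $\Sfive$ diamonds.
\end{example}

We need one result from graph theory.

\begin{theorem}[Gy\'arf\'as~\cite{Gyarfas}]\label{thm:gy}
For all $t$ and $k$, the finite graphs with no induced path on $t$ vertices and no clique on $k$ vertices have bounded chromatic number.
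\end{theorem}

\section{Generic frames}\label{sec:generic}

In this section and the next, $\L$ is a canonical logic with the UIP. Not all of its frames need be well behaved, as $\K$ shows. We therefore single out frames in which uniform interpolants behave like actual quantifiers.

A \emph{constraint} is a formula $\phi(\bar p,\bar q)$ in which the variables $\bar p$ occur only negatively.

\begin{lemma}\label{lem:theta}
\begin{enumerate}[(a)]
\item If $\gamma\land\theta_\phi(\bar\psi)$ is consistent and $\bar q$ occur neither in $\gamma$ nor in $\bar\psi$, then $\gamma\land\phi(\bar\psi,\bar q)$ is consistent.
\item If $\phi$ is a constraint, then $\vdash_\L\theta_\phi(\bar p)\land\Box^{\le m}\bigwedge_i(p'_i\to p_i)\to\theta_\phi(\bar p')$ for some~$m$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $m$ be the modal depth of $\phi$. For (a), take $\bar p$ fresh. If $\phi(\bar\psi,\bar q)$ implies $\neg\gamma$, then $\phi(\bar p,\bar q)$ implies $\Box^{\le m}\bigwedge_i(p_i\leftrightarrow\psi_i)\to\neg\gamma$. Hence so does $\theta_\phi(\bar p)$, and we substitute $\bar\psi$ for~$\bar p$. For (b), the implication is provable with $\phi(\bar p,\bar q)$ in place of $\theta_\phi(\bar p)$, and the rest of it does not contain~$\bar q$.
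\end{proof}

\begin{definition}[Genericity]
A maximal consistent set $\rho$ is \emph{generic} if, whenever $\theta_\phi(\bar\psi)\in\rho$, there are formulas $\bar\chi$ with $\phi(\bar\psi,\bar\chi)\in\rho$. A \emph{generic frame} is the subframe of the canonical frame generated by a generic set~$\rho$, which is its root.
\end{definition}

By canonicity, generic frames validate~$\L$.

\begin{lemma}\label{lem:exist}
Every consistent formula belongs to a generic set. If $\L$ is edge-stable with bound~$h$, this set can be chosen so that its frame contains no half-graph of order~$h$.
\end{lemma}
\begin{proof}
We strengthen a consistent formula $\gamma$ in countably many stages. Some stages decide a formula. Others handle a pair $\phi,\bar\psi$: if $\gamma\land\theta_\phi(\bar\psi)$ is consistent, we add $\phi(\bar\psi,\bar q)$ for fresh $\bar q$, using Lemma~\ref{lem:theta}(a). This gives a generic set.

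For the second claim we add a stage for each $n$, each $a\in\Sigma$, and each list of formulas $\alpha_1,\beta_1,\dots,\alpha_h,\beta_h$ such that $\vdash_\L\alpha_i\to\neg\Diamond_a\beta_j$ for $i>j$. Satisfy $\gamma$ in a descriptive frame with no half-graph of order~$h$. For every tuple of points $x_i\models\alpha_i$, $y_i\models\beta_i$ there are $i\le j$ and a clopen $Y$ with $y_j\in Y$ and $x_i\notin\Diamond_aY$. By compactness, finitely many sets $Y$ suffice for all tuples. Name them by fresh variables~$q_l$. Let $\delta$ be the disjunction of the truth-value assignments to the formulas $\alpha_i,\beta_i,q_l,\Diamond_aq_l$ that occur in this model, and add $\Box^{\le n}\delta$ to~$\gamma$.

In the resulting generic frame, no half-graph for $R_a$ in $B_n$ has $\alpha_i\in x_i$ and $\beta_i\in y_i$ for all~$i$. But every half-graph of order $h$ in the canonical frame has such a list of formulas, because each missing edge is witnessed by a formula.
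\end{proof}

Genericity concerns sets defined by formulas. The next lemma extends it to finite sets of points.

\begin{lemma}\label{lem:finite}
Let $\calF$ be a generic frame, $\phi$ a constraint, and $\bar X$ a tuple of finite sets of points. If $\calF,\rho\models\theta_\phi(\bar X)$, then $\calF,\rho\models\phi(\bar X,\bar Y)$ for some sets~$\bar Y$.
\end{lemma}
\begin{proof}
It suffices to find formulas $\psi_i$, true throughout $X_i$, with $\theta_\phi(\bar\psi)\in\rho$. Genericity then gives witnesses for $\bar\psi$, and they also work for the smaller sets~$\bar X$.

Suppose there are no such formulas. Add new variables $\bar p$ to the language and consider
\[
\rho\cup\{\neg\theta_\phi(\bar p)\}\cup\{\Box^{\le m}(p_i\to\psi)\mid m\in\mathbb N,\ \psi\text{ is true throughout }X_i\}.
\]
Each finite subset is satisfied in $\calF$ by interpreting $p_i$ as the conjunction of the relevant formulas~$\psi$. Extend the set to a maximal consistent $\rho'$, and let $\calF'$ be the frame it generates. Restriction to the old language is a bounded morphism $f\colon\calF'\to\calF$, so $\calF',\rho'\models\theta_\phi(f^{-1}\bar X)$. Since $X_i$ is finite, $p_i$ is true only at points of $f^{-1}X_i$. As $\calF'$ validates $\L$, Lemma~\ref{lem:theta}(b) gives $\theta_\phi(\bar p)\in\rho'$, a contradiction.
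\end{proof}

A constraint can say that a set is closed under edges in both directions, even though the language has no converse modalities. This lets us bound undirected distances. For convenience, let $R_=$ be the identity relation and $\Diamond_=\phi=\Box_=\phi=\phi$.

Given sets of points $U_1,\dots,U_c$ and $\Lambda\subseteq\{1,\dots,c\}\times(\Sigma\cup\{=\})\times\{1,\dots,c\}$, let $H(\bar U,\Lambda)$ be the undirected graph whose vertices are the pairs $(x,i)$ with $x\in U_i$, and in which $(x,i)$ is joined to $(y,j)$ whenever $xR_ay$ for some $(i,a,j)\in\Lambda$.

\begin{lemma}\label{lem:distance}
For all $n$ and $c$ there is a bound on the diameters of the components of all graphs $H(\bar U,\Lambda)$, where $U_1,\dots,U_c$ are finite subsets of the ball $B_n$ of a generic frame.
\end{lemma}
\begin{proof}
Otherwise there are fixed $\Lambda$, $k$, $l$ for which vertices of the forms $(x,k)$ and $(y,l)$ occur at arbitrarily large finite distances. Let $\psi(\bar q,\bar q')$ be $\Box^{\le n}$ applied to the conjunction of $s\to q_k$, $t\to\neg q_l$, and
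\[
u_i\land q_i\to\Box_a(u_j\to q'_j),\qquad u_i\land\Diamond_a(u_j\land q_j)\to q'_i\qquad\text{for }(i,a,j)\in\Lambda.
\]
Then $\phi=\psi(\bar q,\bar q)$ is a constraint with parameters $\bar u,s,t$. Interpret these by $\bar U,\{x\},\{y\}$. Now $\phi$ says that $\bar q$ marks a set of vertices that is closed under edges and contains $(x,k)$ but not $(y,l)$. There is no such set, so $\theta_\phi$ is false at the root by Lemma~\ref{lem:finite}.

Letting $\bar q^{\,m}$ mark the vertices within distance $m$ of $(x,k)$, we see that every finite subset of
\[
\{\neg\theta_\phi\}\cup\{\psi(\bar q^{\,m},\bar q^{\,m+1})\mid m\in\mathbb N\}
\]
is consistent. So the whole set is true at a point of the canonical model. Interpreting $q_i$ as the union of the truth sets of all $q_i^m$ makes $\phi$ true at that point. By canonicity $\theta_\phi$ is true there as well, a contradiction.
\end{proof}

From now on assume that $\L$ is also edge-stable with bound $h$, and let $\calG$ be the class of generic frames containing no half-graph of order~$h$. By Lemma~\ref{lem:exist}, $\calG$ determines~$\L$.

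\begin{definition}[Tameness]
An \emph{edge} is a triple $(x,a,y)$ with $xR_ay$; its source is $x$ and its target is~$y$. A \emph{walk} is a sequence of \emph{steps}, each traversing an edge forwards or backwards and starting where the previous one ended. Steps along $(x,a,y)$ and $(x',a',y')$ \emph{cross} if $a=a'$, $xR_ay'$, and $x'R_ay$. A class of frames is \emph{tame} if for each $k$ there is an $\ell(k)$ such that every walk of length at least $\ell(k)$ in these frames has $k$ pairwise crossing steps.
\end{definition}

\begin{lemma}\label{lem:tame}
For each $n$, the class of balls $B_n$ of frames in $\calG$ is tame.
\end{lemma}
\begin{proof}
Take a walk of length $m$ in such a ball with no $k$ pairwise crossing steps. We bound $m$ in terms of $n$ and~$k$. Form a graph $H_0$ on its steps, joining steps along $(x,a,y)$ and $(x',a,y')$ if $xR_ay'$ \emph{or} $x'R_ay$.

By Ramsey's theorem, a large clique in $H_0$ would contain $k$ pairwise crossing steps or a half-graph of order~$h$. So cliques have bounded size.

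Consider an induced path in $H_0$ on $t$ steps, numbered along the path. They all have the same modality~$a$. Let $U_1$ be their sources, $U_2$ their targets, and $\Lambda=\{(1,a,2)\}$. Then $H(\bar U,\Lambda)$ is connected, and the source of step $i$ is joined to the target of step $j$ only if $|i-j|\le1$. So its diameter is at least $t-1$, and Lemma~\ref{lem:distance} bounds~$t$.

By Theorem~\ref{thm:gy}, the steps can be divided into a bounded number $c$ of independent sets of $H_0$, with a single modality $a_i$ in the $i$th set. Let $U_{2i-1}$ and $U_{2i}$ be the sources and targets of the steps in that set. Different steps in it have different sources and different targets, and $R_{a_i}$ is a matching between $U_{2i-1}$ and~$U_{2i}$. Let $\Lambda$ consist of all triples $(2i-1,a_i,2i)$ and $(i,{=},j)$. Then $H(\bar U,\Lambda)$ is connected, has $2m$ vertices, and each vertex has at most $2c$ neighbors other than itself. Its diameter is bounded by Lemma~\ref{lem:distance}, so $m$ is bounded.
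\end{proof}

\section{Excluding co-matchings}\label{sec:comatch}

Tameness does not exclude large co-matchings: the frames $(W,\ne)$ form a tame class. This section proves the following.

\begin{theorem}\label{thm:comatch}
For each $n$, the co-matchings in the balls $B_n$ of frames in $\calG$ have bounded order.
\end{theorem}

The idea is that modal formulas cannot distinguish $h$ pairs of a sufficiently symmetric co-matching from any larger finite number of pairs. Interpolation therefore lets us split each set of $h$ pairs into many parts. Using these parts, we make overlapping sets of pairs look like disjoint ones, which contradicts Lemma~\ref{lem:finite}.

\subsection{A symmetric model}

Suppose that the theorem fails for a radius $n$ and a modality~$e$. Consider the first-order theory of the structures $(\calF,\rho,Z)$, where $\calF\in\calG$ and the binary relation $Z$ is the set of pairs of a co-matching for $R_e$ in~$B_n$. It has a model in which $Z$ is infinite.

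Let $G$ be the group of order automorphisms of~$\bbQ$. The Ehrenfeucht--Mostowski theorem~\cite{EM} gives a countable model of the theory with distinct pairs $(c_i,d_i)\in Z$ for $i\in\bbQ$, on which $G$ acts by automorphisms so that $gc_i=c_{gi}$ and $gd_i=d_{gi}$. Moreover, each point has a finite \emph{support}, i.e., a set of rationals whose pointwise stabilizer fixes the point. The intersection of two finite supports is a support~\cite[Sect.~4.5]{Jech}, so each $x$ has a least one, $\supp x$.

Let $\calN$ be the subframe of this model generated by~$\rho$. A subset of $\calN$ is \emph{definable} if it is the intersection of $\calN$ with a set that is first-order definable with parameters in the model. The following facts are inherited from~$\calG$, since they are expressed by first-order sentences:
\begin{itemize}
\item all theorems of $\L$ are true in $\calN$ under definable valuations;
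\item $\calN$ contains no half-graph of order $h$;
\item each ball of $\calN$ is tame.
\end{itemize}
The balls are $G$-invariant, and the definable sets form a countable modal algebra.

Call an edge $(x,a,y)$ of $\calN$ \emph{dense} if $xR_agy$ for some $g\in G$ with $\supp x\cap\supp gy=\varnothing$, and \emph{sparse} otherwise. Both notions are $G$-invariant.

For a dense edge, $xR_agy$ holds for \emph{every} such~$g$. Indeed, its truth depends only on how the two supports interleave. Any two interleavings are connected by swaps of neighboring elements $s\in\supp x$ and $t\in\supp gy$. If a swap changed the truth value, then varying $s$ and $t$ in a small interval would produce arbitrarily large half-graphs.

The \emph{petal} $Z_i$ is the set of points connected to $c_i$ or $d_i$ by a walk along sparse edges.

\begin{lemma}\label{lem:petals}
The petals are pairwise disjoint, and $\rho$ lies in none of them.
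\end{lemma}
\begin{proof}
Suppose that a sparse walk $\pi_1$ joins one of $c_i,d_i$ to one of $c_j,d_j$, where $i\ne j$. Its length $m$ is positive because its endpoints have supports $\{i\}$ and~$\{j\}$. Obtain $\pi_2$ from $\pi_1$ by an automorphism that fixes $j$ and moves all other rationals in the supports of its points to unused ones. Obtain $\pi_3$ from $\pi_2$ in the same way, now fixing the index of the other endpoint, and continue alternately.

Traversed in alternating directions, these copies form arbitrarily long walks inside one ball. The points of $\pi_k$ and $\pi_l$ have disjoint supports when $|k-l|\ge2$. By tameness there are $2m+1$ pairwise crossing steps. Three of them are copies of the same step of $\pi_1$, and two of those lie in nonconsecutive copies. That step is therefore dense, a contradiction.

Finally, $G$ fixes $\rho$ and $gZ_i=Z_{gi}$, so if $\rho$ were in one petal it would be in all of them.
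\end{proof}

An \emph{invariant set} is a definable set preserved by~$G$. A \emph{family} is a sequence $P=(P_i)_{i\in\bbQ}$ of definable sets with $P_i\subseteq Z_i$ and $gP_i=P_{gi}$. There are countably many families, since $P$ is determined by~$P_0$. For finite $J\subseteq\bbQ$ put $P_J=\bigcup_{i\in J}P_i$. Let $D_a(P)$ be the set of points with a dense $a$-edge into some $P_i$, and put
\[
P^a_i=\Diamond_aP_i\setminus D_a(P).
\]

\begin{lemma}\label{lem:family}
Each point of $D_a(P)$ lies in $\Diamond_aP_j$ for all but at most $h-1$ indices~$j$. The set $D_a(P)$ is invariant, $P^a$ is a family, and
\begin{equation}\label{eq:block}
\Diamond_aP_J=D_a(P)\cup P^a_J\qquad\text{for all finite $J$ with }|J|\ge h.
\end{equation}
\end{lemma}
\begin{proof}
Let $(x,a,y)$ be dense with $y\in P_i$, and suppose $x\notin\Diamond_aP_j$ for distinct $j=j_1,\dots,j_h$. For each $l$ choose a translate $y_l\in P_{j_l}$ of $y$ whose support meets $\supp x$ at most in~$j_l$. Since $xR_ay_l$ fails, the two supports meet exactly in~$j_l$. Obtain $x_k$ from $x$ by moving $j_k,\dots,j_h$ to nearby unused rationals, while fixing all other elements of the supports of $x,y_1,\dots,y_h$.

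For $l\ge k$, the supports of $x_k$ and $y_l$ are disjoint, so $x_kR_ay_l$. For $l<k$, the automorphism fixes $y_l$, so $x_kR_ay_l$ fails. This is a half-graph of order $h$, which proves the first claim.

A point of $P^a_i$ has a sparse edge into $P_i$ and so lies in~$Z_i$. By Lemma~\ref{lem:petals}, a point outside $D_a(P)$ thus lies in at most one $\Diamond_aP_i$. Hence $D_a(P)$ consists of the points in at least two of $\Diamond_aP_1,\dots,\Diamond_aP_{h+1}$, so it is definable. The remaining claims follow.
\end{proof}

\subsection{Colorings}

An \emph{extension} of $\calN$ is a rooted frame $(\calX,\rho')$ together with a homomorphism $Y\mapsto\widehat Y$ from the modal algebra of definable subsets of $\calN$ to that of all subsets of $\calX$, such that $\rho'\in\widehat Y$ if{f} $\rho\in Y$.

\begin{definition}[Coloring]
Let $\calX$ be an extension and let $I\subseteq\bbQ$ be finite. A \emph{coloring over $I$} is a partial map $\kappa$ from $\calX$ to a finite set of colors such that, for all families $P$ and all $a\in\Sigma$:
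\begin{enumerate}[(i)]
\item if $xR_ay$, $y\in\widehat{P_I}$, and $x\notin\widehat{D_a(P)}$, then $x$ and $y$ have the same color or are both uncolored;
\item every point of $\widehat{D_a(P)}$ has $a$-successors of all colors in $\widehat{P_I}$.
\end{enumerate}
We write $P[t]$ for the set of points of color $t$ in $\widehat{P_I}$.
\end{definition}

\begin{example}\label{ex:blocks}
Let $I$ be a disjoint union of finite sets $J_t$, each of size at least~$h$. Giving color $t$ to the petals with index in $J_t$ defines a coloring of $\calN$ itself, by Lemma~\ref{lem:family}.
\end{example}

\begin{lemma}\label{lem:same}
Fix a set of colors and a formula whose variables stand for sets of the forms $\widehat S$ and $P[t]$, for given invariant sets $S$, families $P$, and colors~$t$. The truth value of the formula at the root does not depend on $\calX$, $I$, or~$\kappa$.
\end{lemma}
\begin{proof}
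Write $\sd$ for symmetric difference. We show by induction that the truth set of the formula has the form
\begin{equation}\label{eq:form}
\widehat S\sd\bigcup\nolimits_tP^{(t)}[t],
\end{equation}
where the invariant set $S$ and the families $P^{(t)}$ do not depend on $\calX$, $I$, or~$\kappa$. This suffices, because by Lemma~\ref{lem:petals} the root belongs to this set if{f} $\rho\in S$.

Variables and negation are clear. For conjunction, argue separately at the points of each color. As the petals are disjoint, $(S\sd P_I)\cap(S'\sd P'_I)=(S\cap S')\sd P''_I$ for the family
\[
P''_i=\bigl((S\sd P_i)\cap(S'\sd P'_i)\bigr)\sd(S\cap S').
\]

For $\Diamond_a$, write the set~\eqref{eq:form} as a union of sets of the form $P[t]$ and one set $\widehat S\setminus\bigcup_tQ^{(t)}[t]$ with all $Q^{(t)}_i\subseteq S$. Conditions (i) and (ii) give
\[
\Diamond_aP[t]=\widehat{D_a(P)}\cup P^a[t].
\]
For a family $Q$ with all $Q_i\subseteq S$, put $Q^*_i=\Diamond_aS\setminus\Diamond_a(S\setminus Q_i)$. By Lemma~\ref{lem:family}, $D_a(Q)\subseteq\Diamond_a(S\setminus Q_J)$ for every finite~$J$. So $Q^*_i\subseteq Q^a_i$ and $Q^*$ is a family. As a point outside $D_a(Q)$ sees at most one $Q_i$, we also have $\Diamond_aS\setminus\Diamond_a(S\setminus Q_I)=Q^*_I$. We claim that
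\[
\Diamond_a\Bigl(\widehat S\setminus\bigcup\nolimits_tQ^{(t)}[t]\Bigr)=\widehat{\Diamond_aS}\setminus\bigcup\nolimits_t(Q^{(t)})^*[t].
\]
Let $x\in\widehat{\Diamond_aS}$, and let $Q$ be the union of the families~$Q^{(t)}$. Suppose all $a$-successors of $x$ in $\widehat S$ lie in $\bigcup_tQ^{(t)}[t]$. Then $x\notin\widehat{D_a(Q)}$, so by (i) they all have the color $t$ of~$x$. They therefore lie in $Q^{(t)}[t]$, whence $x\in(Q^{(t)})^*[t]$. Conversely, let $x\in(Q^{(t)})^*[t]$. Then $x\notin\widehat{D_a(Q^{(t)})}$ and all its $a$-successors in $\widehat S$ lie in $\widehat{Q^{(t)}_I}$. By (i) they have color~$t$. This proves the claim and completes the induction.
\end{proof}

Now fix $I\subseteq\bbQ$ of size $2h-1$, and take as colors the $h$-element subsets $J$ of~$I$.

\begin{lemma}\label{lem:overlap}
There is an extension $\calX$ that validates $\L$ and has a coloring over $I$ with $P[J]\subseteq\widehat{P_J}$ for all families $P$ and all colors~$J$.
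\end{lemma}
\begin{proof}
Use the definable subsets of $\calN$ as variables, each interpreted by itself. Let $\rho_0$ be the set of formulas true at~$\rho$; it is $\L$-consistent. For each color $J$ take new variables $q^J_0,q^J_1,\dots$ and let $\Phi_J$ consist of all formulas
\begin{equation}\label{eq:split}
\Box^{\le m}\bigl(\Diamond_a(P_J\land\alpha)\leftrightarrow D_a(P)\lor(P^a_J\land\alpha)\bigr),
\end{equation}
where $\alpha$ is a consistent conjunction of literals in these new variables.

We claim that $\rho_0\cup\bigcup_J\Phi_J$ is consistent. Let $\phi$ be a finite conjunction from $\Phi_J$ using $k$ of the new variables, which we take as its~$\bar q$. Regard the sets $P_J$, $P^a_J$, $D_a(P)$ as the values of its parameters~$\bar p$. If $J$ is replaced by a set $J'$ of $2^kh$ rationals, then $\phi$ can be satisfied in~$\calN$. To see this, divide $J'$ into $2^k$ parts of size $h$, one for each truth assignment to $\bar q$, and use that assignment on the finitely many relevant sets $P_i$, $P^a_i$ with $i$ in that part. This valuation is definable, and it satisfies $\phi$ by~\eqref{eq:block}.

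So $\theta_\phi$ is true at $\rho$ for~$J'$. By Lemma~\ref{lem:same} and Example~\ref{ex:blocks} with a single color, it is true for~$J$. The claim follows by applying Lemma~\ref{lem:theta}(a) once for each~$J$.

Let $\calX$ be the subframe of the canonical frame generated by a maximal consistent set containing $\rho_0\cup\bigcup_J\Phi_J$, and let $\widehat Y$ be the truth set of the variable~$Y$. This is an extension that validates $\L$, and it has at most $2^{\aleph_0}$ points.

Say that $x$ has \emph{label} $i\in I$ if $x\in\widehat{P_i}$ for some family~$P$. A point has at most one label. Call two labeled points \emph{equivalent} if they have the same label $i$ and agree on all variables $q^J_k$ with $i\in J$. The formulas~\eqref{eq:split} have two consequences. First, points $x$ and $y$ as in condition (i) are equivalent. Second, if $x\in\widehat{D_a(P)}$, then by compactness $x$ has $a$-successors in $\widehat{P_J}$ realizing every truth assignment to $q^J_0,q^J_1,\dots$. These lie in $2^{\aleph_0}$ different equivalence classes.

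We finish with a selection in the style of Bernstein. Enumerate the tuples $(x,a,P,J)$ with $x\in\widehat{D_a(P)}$ in order type at most~$2^{\aleph_0}$. For each in turn, choose a class not chosen before that contains an $a$-successor of $x$ in $\widehat{P_J}$, and give it color~$J$. Such a class exists because fewer than $2^{\aleph_0}$ classes have been chosen so far. The result satisfies (i) and (ii), and each point of color $J$ has its label in~$J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comatch}]
Consider the following constraint $\phi$, with parameters $p_J,p'_J$ for the colors $J$ and further variables $q_i,q'_i$ for $i\in I$:
\[
\Box^{\le n}\Bigl(\bigwedge_J\bigl(p_J\to\bigvee_{i\in J}q_i\bigr)\land\bigwedge_J\bigl(p'_J\to\bigvee_{i\in J}q'_i\bigr)\land\bigwedge_{i\in I}(q_i\to\Box_e\neg q'_i)\Bigr).
\]
Let $C$ and $C'$ be the families $C_i=\{c_i\}$ and $C'_i=\{d_i\}$. In the extension from Lemma~\ref{lem:overlap}, $\phi$ is true at the root for $p_J=C[J]$, $p'_J=C'[J]$, $q_i=\widehat{C_i}$, and $q'_i=\widehat{C'_i}$. So $\theta_\phi$ is true there.

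By Lemma~\ref{lem:same}, $\theta_\phi$ is also true in $\calN$ for a coloring as in Example~\ref{ex:blocks}, in which different colors occupy disjoint sets of at least $h\ge2$ petals. By Lemma~\ref{lem:theta}(b), we may shrink each $p_J$ to a single point $x_J$ of the form $c_i$, and each $p'_J$ to a single point $y_J$ of the form $d_j$, using no index twice. Thus $B_n$ contains points $x_J,y_J$ such that
\[
x_JR_ey_{J'}\text{ for all colors }J,J',\qquad\text{and}\qquad\theta_\phi\text{ is true at }\rho\text{ for these singletons.}
\]
The existence of such points is a first-order statement, so it also holds in some $\calF\in\calG$. By Lemma~\ref{lem:finite}, $\phi$ is true at the root of $\calF$ for suitable values of $q_i,q'_i$.

The set of $i$ such that some $x_J$ satisfies $q_i$ meets every $h$-element subset of $I$, so it has at least $h$ elements. The same holds for the set of $i$ such that some $y_{J'}$ satisfies~$q'_i$. As $|I|=2h-1$, these two sets share an element~$i$. Then a point of $B_n$ satisfying $q_i$ has an $e$-successor satisfying $q'_i$, contrary to~$\phi$.
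\end{proof}

\section{Nested models}\label{sec:nested}

The remaining step is combinatorial.

\begin{lemma}\label{lem:decomp}
For every tame class of frames containing no semi-ladder of order $s$, there is an $r$ such that all frames in the class are $r$-nested.
\end{lemma}
\begin{proof}
Fix a frame in the class and a finite set $M$ of points. An edge $(x,a,y)$ is \emph{$M$-free} if both of the following hold:
\begin{enumerate}[(a)]
\item there is an $x'$ such that $R_a(x)\cap M\subseteq R_a(x')$ and $x'R_ay$ fails;
\item there is a $y'$ such that $R_a^{-1}(y)\cap M\subseteq R_a^{-1}(y')$ and $xR_ay'$ fails.
\end{enumerate}
Enlarging $M$ can only destroy freeness, and no edge with an endpoint in $M$ is $M$-free.

If (a) fails, then $(x,y)$ lies in the rectangle $U\times V\subseteq R_a$, where $U$ is the set of points that see all of $R_a(x)\cap M$ and $V$ is the set of points seen by all of~$U$. The case of (b) is symmetric. So the $a$-edges that are not $M$-free are covered by at most $2^{|M|+1}$ rectangles contained in~$R_a$.

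An \emph{$M$-component} is a connected component with respect to walks along $M$-free edges.

\smallskip\noindent
\emph{Claim 1. The $M$-components have diameter at most some $d\geq1$ that depends only on the class.}

A very long shortest $M$-free walk has many pairwise crossing steps traversed in the same direction. Reversing the walk if necessary, let them be forward steps along $(x_1,a,y_1),(x_2,a,y_2),\dots$, in this order. Let $x'_i,y'_i$ witness their freeness. For $i<j$ the edge $(x_i,a,y_j)$ would shorten the walk, so it is not $M$-free. By Ramsey's theorem we may assume that the same condition fails for all $i<j\le s$. If it is (a), the pairs $(x'_i,y_i)$ form a semi-ladder of order~$s$. If it is (b), the pairs $(x_i,y'_i)$ do. This proves the claim.

\smallskip
We now refine partitions repeatedly, starting from the set $C_{-1}$ of all points and $M_0=\varnothing$. Given $C_{j-1}$ and $M_j$, split $C_{j-1}$ into its $M_j$-components. For each such component $C_j$ choose a point $v_j\in C_j$. If $j\ge1$, also choose an $M_{j-1}$-free walk $\pi_j$ of length at most $d$ from $v_{j-1}$ to $v_j$. Let $M_{j+1}$, which depends on $C_j$, consist of $M_j$, the point $v_j$, and the points of~$\pi_j$. Then $|M_j|\le j(d+1)$.

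\smallskip\noindent
\emph{Claim 2. For $t=\ell(2ds)$, every $C_t$ is a singleton.}

Otherwise $\pi_1,\dots,\pi_t$ are nonempty, since $v_j=v_{j-1}\in M_j$ would give $C_j=\{v_j\}$. Their concatenation has $2ds$ pairwise crossing steps, which come from at least $2s$ different walks. Choose steps along $(x_k,a,y_k)$ from $\pi_{j_k}$, for $k=1,\dots,s$, with $j_{k+1}\ge j_k+2$. The $k$th of these edges is $M_{j_k-1}$-free, and $y_l\in R_a(x_k)\cap M_{j_k-1}$ for all $l<k$. So its witness $x'_k$ sees every $y_l$ with $l<k$ but does not see~$y_k$. In reverse order, the pairs $(x'_k,y_k)$ form a semi-ladder of order~$s$. This proves the claim.

\smallskip
For $-1\le j\le t$, let $E_j$ be the equivalence relation whose classes are the sets~$C_j$. The loops of $R_a$ form the set $E_t\cap(U\times U)$, where $U$ is the set of $a$-reflexive points. For any other edge, take the largest $j$ such that both endpoints lie in one class~$C_j$. The edge is not $M_{j+1}$-free, so it lies in one of boundedly many rectangles contained in $R_a\cap(C_j\times C_j)$.

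Number these rectangles within each class, adding empty ones if needed. The union of the $k$th rectangles over all $E_j$-classes has the form $E_j\cap(U\times V)$. Repeating each $E_j$ a bounded number of times gives the required representation.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\L$ be a canonical edge-stable logic with the UIP. There are a class of rooted $\L$-frames and a function $r$ such that every $\L$-consistent formula is satisfiable at the root of a frame in the class, and the ball $B_n$ of every frame in the class is $r(n)$-nested.
\end{theorem}
\begin{proof}
Take the class $\calG$, which suffices by Lemma~\ref{lem:exist}. Its balls $B_n$ are tame by Lemma~\ref{lem:tame}. Their half-graphs have bounded order by definition, and so do their co-matchings by Theorem~\ref{thm:comatch}. Hence their semi-ladders have bounded order, and Lemma~\ref{lem:decomp} applies.
\end{proof}

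\section{Complexity and local tabularity}\label{sec:cons}

An $r$-nested frame with a root is described by a tree of height $r+1$. Below the top node come the $E_1$-classes, then the $E_2$-classes, and so on, and the leaves are the points. The \emph{tag} of a leaf records which sets $U_{a,i}$, $V_{a,i}$ contain it and whether it is the root of the frame. Call any tree with tagged leaves, all at depth $r+1$, an \emph{$r$-tree}.

An $r$-tree $S$ is a \emph{quotient} of $T$, written $S\preceq T$, if some map from $T$ to $S$ preserves depths and tags and sends the children of each node onto the children of its image. On leaves, such a map is a bounded morphism for each $E_i$, and hence for each~$R_a$. We use the same notation for subtrees of equal height. For finite trees of positive height, $S\preceq T$ holds exactly when
\begin{enumerate}[(a)]
\item the immediate subtrees of $S$ can be mapped injectively to $\preceq$-larger or equal immediate subtrees of $T$, and
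\item each immediate subtree of $T$ has some immediate subtree of $S$ as a quotient.
\end{enumerate}

\begin{lemma}\label{lem:wqo}
The finite $r$-trees are well-quasi-ordered by~$\preceq$.
\end{lemma}
\begin{proof}
We use the following facts about better-quasi-orders (bqos)~\cite{NW,Marcone}. Every bqo is a well-quasi-order, and finite quasi-orders are bqos. The intersection of two bqos on a set is a bqo. If $Q$ is a bqo, then so are its finite multisets under injective domination and its downsets under inclusion.

Argue by induction on height, and let $Q$ be the bqo of trees of the previous height. Condition (a) is injective domination. For the sets $X$ and $Y$ of immediate subtrees of $S$ and $T$, condition (b) says that $Q\setminus{\uparrow}X\subseteq Q\setminus{\uparrow}Y$. So $\preceq$ is the intersection of two bqos.
\end{proof}

\begin{theorem}\label{thm:cons}
Let $\L$ be a canonical edge-stable logic with the UIP. Let $\Phi$ be either the set of formulas of modal depth at most $n$, or the set of $\Delta$-formulas for some $\Delta$ such that the $\Delta$-fragment of $\L$ is pretransitive.
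\begin{enumerate}[(1)]
\item The set of $\L$-consistent formulas in $\Phi$ is in NP.
\item As $\L$ varies, only countably many sets $\L\cap\Phi$ arise.
\item In the second case, the $\Delta$-fragment of $\L$ is locally tabular.
\end{enumerate}
\end{theorem}
\begin{proof}
In both cases there is an $n$ such that the truth of formulas from $\Phi$ at the root of an $\L$-frame can be evaluated in its ball~$B_n$. Let $r=r(n)$ be as in Theorem~\ref{thm:main}. Let $\calT$ be the set of finite quotients of the $r$-trees describing the balls $B_n$ of the frames in that theorem. We say that a formula is satisfiable on a tree if it is true at the leaf tagged as the root under some valuation.

Take one of these balls with a valuation of $k$ variables, and add the valuation to the tags. Working up from the leaves, identify isomorphic sibling subtrees. The result is a quotient that preserves the valuation and has size bounded in terms of $r$ and~$k$. So the $\L$-equivalence class of a $k$-variable formula from $\Phi$ is determined by its truth values in finitely many finite models. This proves~(3). It also shows that a formula from $\Phi$ is $\L$-consistent if{f} it is satisfiable on a tree in $\calT$; for the converse direction, pull the valuation back to the ball.

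The set $\calT$ is closed under quotients. By Lemma~\ref{lem:wqo} there are finite trees $T_1,\dots,T_m$ such that a finite $r$-tree is in $\calT$ if{f} it has no $T_j$ as a quotient. This finite list, together with $r$, determines $\L\cap\Phi$, which proves~(2).

For (1) we prune trees, much as in~\cite{GH}. Let $K\ge1$ bound the sizes of the~$T_j$. The \emph{kind} of a node $w$ is the set of those subtrees of $T_1,\dots,T_m$ that are quotients of the subtree at~$w$. By (a) and (b), the kind of an inner node is determined by how many children of each kind it has, counted up to~$K$. So membership in $\calT$ can be tested in polynomial time.

Suppose $\phi$ is satisfied on $T\in\calT$. Select the top node and proceed downwards. At each selected inner node $w$, select $K$ children of each kind, or all of them if there are fewer. In addition, for each tag and each subformula $\psi$ of $\phi$, select a leaf below $w$ that has this tag and satisfies $\psi$, if there is one, together with the path to it.

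Each selected node has $O(|\phi|)$ selected children, so the selected tree has size $O(|\phi|^{r+1})$. By induction from the leaves, kinds are unchanged, so this tree is in~$\calT$. A leaf $x$ satisfies $\Diamond_a\psi$ if{f}, for some $i$, we have $x\in U_{a,i}$ and some leaf in $V_{a,i}$ below the depth-$i$ ancestor of $x$ satisfies~$\psi$. Hence, by induction on subformulas, their truth values at selected leaves are unchanged too. The leaf tagged as the root is selected. It thus suffices to guess a tree of polynomial size with a valuation and to check it.
\end{proof}

\begin{corollary}\label{cor:pre}
A pretransitive canonical edge-stable logic has the UIP if and only if it is locally tabular and has the CIP. There are only countably many such logics with the UIP. Each of them is in coNP and has computable uniform interpolants.
\end{corollary}
\begin{proof}
The UIP implies the CIP, and Theorem~\ref{thm:cons} with $\Delta=\Sigma$ gives local tabularity, countability, and the complexity bound. Conversely, in a locally tabular logic with the CIP, the conjunction of the finitely many nonequivalent consequences of $\phi(\bar p,\bar q)$ in the variables $\bar p$ is a uniform interpolant. If the logic is decidable, this conjunction can be computed: close $\bar p$ and $\bot$ under the connectives until no new equivalence class appears, and test each class.
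\end{proof}

\begin{example}
The restrictions on $\Phi$ in Theorem~\ref{thm:cons} are needed. Take a finitely generated group, with one functional modality for each generator and each inverse, and consider the logic of its Cayley graph. It is axiomatized by Sahlqvist formulas expressing functionality and the relations of the group, so it is canonical and edge-stable. Every formula is equivalent to a Boolean combination of independent atoms $\Diamond_gp$, where $g$ ranges over the group, so the UIP follows from that of classical logic. There are continuum many such logics, and the logic is undecidable whenever the word problem of the group is.
\end{example}

\begin{example}
Our results show that some failures of the UIP cannot be repaired by adding finitely many modalities, as long as the resulting logic is canonical and edge-stable. No such logic has the UIP if one of its fragments is $\Sfive\times\Sfive$, which is pretransitive but not locally tabular (see~\cite{BH}).

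The same holds if one of its fragments is the logic of the frames $(W,\ne)$, although that logic is locally tabular. Indeed, the formula
\[
\bigwedge_{i\le k}\Diamond\Bigl(p_i\land\Box\neg p_i\land\bigwedge_{j\ne i}\neg p_j\Bigr)
\]
is consistent. In any frame for the logic, its witnesses $w_1,\dots,w_k$ are irreflexive and pairwise related. So the pairs $(w_i,w_i)$ form a co-matching in $B_1$, contrary to Theorem~\ref{thm:comatch} for large~$k$. For related results on Craig interpolation and the difference operator, see~\cite{tenCate}.
\end{example}

\section{Conclusion}\label{sec:concl}

For canonical edge-stable logics, uniform interpolation requires models that are locally built from nested equivalence relations. The trees and clusters used in~\cite{GJK21} are the simplest cases. When such a logic has a master modality, the UIP also requires local tabularity. So, over each finite set of variables, a reduction of modal depth like the one used for $\Sfive$ is always available.

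We have not been able to remove the assumption of edge-stability, and we know of no counterexample without it. Lemmas~\ref{lem:finite} and~\ref{lem:distance} hold for all canonical logics with the UIP, but the later arguments use the bound on half-graphs. In particular, we leave open whether every pretransitive canonical logic with the UIP is locally tabular. Also, Theorem~\ref{thm:main} gives only a necessary condition, and its proof does not compute $r(n)$. A natural next step is to turn the trees of Sect.~\ref{sec:cons} into terminating nested calculi from which the interpolants can be read off.

\end{document}
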